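# A Short Proof of the Quantile Regression Adapter Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quantile regression adapter fits a target task by penalizing the $L^1$ distance to a pretrained parameter. Existing error bounds for estimators of this type rest on symmetrization and contraction theorems, usually together with a concentration inequality for suprema. In this paper, we give a short proof of the adapter's convergence rate that invokes none of these theorems. Its core is a deterministic inequality between four maxima, proved by evaluating the loss at a single point. Applied once per observation, this inequality reduces the uniform deviation of the loss to $2d$ scalar expectations, each at most one. The proof allows unbounded covariates and has explicit constants. It also improves the dependence on the pretraining error and covers the high-dimensional regime.

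## 1 Introduction

Adapter-tuning learns a new task by training a small correction to a frozen pretrained model. The paper *A Provable Quantile Regression Adapter via Transfer Learning* (Anonymous, n.d.), hereafter [QA], studies this strategy for linear quantile regression. Suppose that the source and target parameters differ in $s\ge1$ of their $d$ coordinates, that the pretrained parameter has error $\nu$, and that there are $n$ target samples. Theorem 3.5 of [QA] states that, with probability at least $1-e^{-u}$,

$$\|\widehat\theta-\theta^\star\|_1=\mathcal O(s\lambda)\qquad\text{when}\qquad\lambda\asymp\max\Big\{\sqrt{\tfrac{\log d+u}{n}},\ d\|\nu\|_2\Big\}.\tag{1}$$

The difficulty is that the empirical quantile loss is piecewise linear. Its curvature has to come from the population loss, so the two must be compared uniformly over an $L^1$ sphere. This comparison is normally delegated to empirical process theory, which leads us to ask:

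*Can the guarantee be proved briefly and from first principles?*

We show that it can. The contributions are the following.

- We obtain the uniform comparison from one exponential moment bound (Lemma A.2). It uses Jensen's inequality, Markov's inequality and a three-line deterministic lemma (Lemma A.1).
- We apply the restricted eigenvalue condition directly to the rescaled estimation error. The pretraining error then costs one triangle inequality, and the case analysis on $\nu$ and the trace bound in [QA] disappear.
- We obtain a stronger statement. The penalty need not depend on $\nu$, and the term $ds\|\nu\|_2$ improves to $\|\nu\|_1$. The sample size required in the proof drops from order $s^2d\log d$ to order $s\log d$.

### 1.1 Related Work

**Quantile Lasso theory.** The shortest earlier route we know to bounds like (1) is van de Geer's analysis of Lipschitz losses (van de Geer, 2008; Bühlmann & van de Geer, 2011; van de Geer & Müller, 2012, Theorem 6.1). For bounded covariates, it combines symmetrization, contraction and the concentration inequality of Bousquet or Massart. Belloni & Chernozhukov (2011) allow unbounded covariates. They first bound the score to place the error in a cone, and then apply symmetrization and contraction on that cone. [QA] builds on their analysis. Its Equation 22 applies contraction inside a probability, which the Lipschitz property cited there does not by itself justify.

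Our deterministic steps come from this literature and are reproved here. Rescaling the error by convexity is van de Geer's device. Lemma A.3 is part of Lemma 4 of Belloni & Chernozhukov (2011), based on the identity of Knight (1998). Absorbing a non-sparse perturbation into the radius, and bounding the error by the norm of the target, appear in Alquier et al. (2019), following Lecué and Mendelson. Our simplification over these works lies in the stochastic step.

**Comparison inequalities.** The statement of Lemma A.1 is the one-coordinate, exponential case of the comparison behind Theorem 4.12 of Ledoux & Talagrand (1991), who also proceed one coordinate at a time. Their proof fixes two maximizers and checks four sign configurations. A short proof is known for plain expectations (Meir & Zhang, 2003), but a tail bound then needs a separate concentration theorem. Our proof treats exponential moments directly and has no cases. We have not seen it elsewhere, although its evaluation point is analogous to the prediction of the minimax forecaster (see Cesa-Bianchi & Shamir, 2013). In Lemma A.2, the Jensen step is the usual symmetrization idea for a single observation, and the quadratic offset is the usual self-normalization device (de la Peña et al., 2004).

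### 1.2 Notations

We write $x'$ for the transpose of $x$, $\|x\|_p$ for its $L^p$ norm, and $e_1,\dots,e_d$ for the standard basis of $\mathbb R^d$, where $d\ge2$. For $\mathbb S\subseteq\{1,\dots,d\}$, the vector $h_{\mathbb S}$ agrees with $h$ on $\mathbb S$ and vanishes elsewhere.

## 2 Problem Setting

Fix $\tau\in(0,1)$. The target data are $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i=1,\dots,n$, and the conditional $\tau$-quantile of the response is $x'\theta^\star$. The quantile loss $\rho_\tau(v)=v(\tau-\mathbf 1\{v\le0\})$ is convex and $L$-Lipschitz, with $L=\max\{\tau,1-\tau\}$. Given a pretrained parameter $\widehat\theta_{\rm s}$, the adapter is any

$$\widehat\theta\in\operatorname*{arg\,min}_{\theta\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\rho_\tau(y_i-x_i'\theta)+\lambda\|\theta-\widehat\theta_{\rm s}\|_1.\tag{2}$$

Let $\theta^\star_{\rm s}$ be the true source parameter, and put

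$$\nu=\widehat\theta_{\rm s}-\theta^\star_{\rm s},\qquad\delta^\star=\theta^\star-\theta^\star_{\rm s},\qquad\mathbb S=\operatorname{supp}(\delta^\star),\qquad s=|\mathbb S|.$$

As in [QA], $\widehat\theta_{\rm s}$ is held fixed and probabilities refer to the target data.

## 3 Theoretical Analysis: The Convergence Rate

We number the conditions as in [QA] and keep only the parts that are needed.

**Assumption 3.1 (Data Setting).** *The observations are independent. Let $(x,y)$ follow the average of their laws, which for i.i.d. data is their common law, and let $\epsilon=y-x'\theta^\star$. Then $\mathbb Ex_j^2\le1$ for all $j$, and $\mathrm P(\epsilon\le0\mid x)=\tau$. The conditional density of $\epsilon$ is continuously differentiable, with $f(0\mid x)\ge\underline f>0$ and $|f'(\cdot\mid x)|\le\bar f'$.*

[QA] states the lower bound on the density at every point, which no density on $\mathbb R$ satisfies. We need it only at the quantile.

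[QA] standardizes the covariates both in the population (its Equation 57) and in the sample (its Equation 35). We record the second normalization as an event:

$$\Omega=\Big\{\max_{j\le d}\frac1n\sum_{i=1}^nx_{ij}^2\le M\Big\}.$$

Under the normalization of [QA], $\mathrm P(\Omega)=1$ with $M=1$. A general constant $M$ also covers Gaussian and other unbounded designs.

**Definition 3.2 (Restricted Set).** *Let $\mathbb A=\{h\in\mathbb R^d:\|h_{\mathbb S^c}\|_1\le3\|h_{\mathbb S}\|_1\}$.*

[QA] uses the larger set with $6$ in place of $3$.

**Assumption 3.3 (Transferability Condition).** *With $\Sigma=\mathbb E[xx']$, there is $\kappa>0$ such that $\|h_{\mathbb S}\|_1\le\sqrt s\,\|\Sigma^{1/2}h\|_2/\kappa$ for all $h\in\mathbb A$.*

**Assumption 3.4 (Restricted Growth Condition).** *There is $q>0$ such that $\bar f'\,\mathbb E|x'h|^3\le\frac{3}{8q}\big(\underline f\,\mathbb E|x'h|^2\big)^{3/2}$ for all $h\in\mathbb A$.*

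**Theorem 3.5 (Convergence Rate of the Linear Adapter).** *Suppose that Assumptions 3.1, 3.3 and 3.4 hold. Let $u>0$ and*

$$\lambda\ge\lambda_u:=8L\sqrt{\frac{(1+M)(\log(2d)+u)}{n}}.$$

*Define*

$$a=\frac{2\lambda\sqrt s}{\kappa\sqrt{\underline f}},\qquad C=\begin{cases}1/(\underline f\kappa^2),&a\le q,\\[2pt] \|\delta^\star\|_2/\big(q\kappa\sqrt{\underline f}\big),&a>q.\end{cases}$$

*Then, with probability at least $\mathrm P(\Omega)-e^{-u}$,*

$$\|\widehat\theta-\theta^\star\|_1\le T:=8\max\{Cs\lambda,\ \|\nu\|_1\}.\tag{3}$$

This contains (1). For $M=1$ we have $\lambda_u=\sqrt{128L^2(\log(2d)+u)/n}$, which is below the penalty chosen in Appendix A.3 of [QA]. That penalty also satisfies $\|\nu\|_1\le d\|\nu\|_2\le s\lambda$, so $T=\mathcal O(s\lambda)$.

The two values of $C$ reflect a condition that [QA] imposes in its proof (Equation 39) but omits from its theorem. That condition implies $a\sqrt{sd/(\underline f\kappa^2)}\le q$, and hence $a\le q$ whenever $sd\ge\underline f\kappa^2$. For fixed $\underline f,\kappa,q$, it forces $n\gtrsim s^2d\log d$. With $\lambda=\lambda_u$, our condition $a\le q$ asks only for $n\gtrsim s(\log d+u)$, and it gives the same coefficient $8/(\underline f\kappa^2)$ as [QA].

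The second value of $C$ covers all remaining cases, where some dependence on $\delta^\star$ is unavoidable. To see this, take $x$ uniform on $\{\pm1\}^d$, independent noise $\mathcal N(0,\eta^2)$, $\tau=1/2$, $\theta^\star=0$ and $\widehat\theta_{\rm s}=\theta^\star_{\rm s}=re_1$. The assumptions hold with constants that do not depend on $r$. If $\lambda>1$, as happens for $u=n$, the penalty exceeds the $L^1$-Lipschitz constant of the empirical loss. Then $\widehat\theta=re_1$, and the error $|r|$ is arbitrary. The proviso on $\underline f\kappa^2$ above cannot simply be dropped either: the two sides of Equation 39 of [QA] scale here as $\sqrt\eta$ and $\eta$, so that condition holds for small $\eta$.

The prediction bound of [QA] (its Equation 16) also follows.

**Corollary 3.6 (Prediction Error).** *Suppose in addition that $\mathrm P(\Omega)=1$ and $\|\theta^\star\|_1\le b$ for some $b>0$, and take $u=\log(1+3bn)$. Let $\widehat\theta^{\rm CLIP}=\widehat\theta\,\mathbf 1\{\|\widehat\theta\|_1\le2b\}$. Then, for every fixed $x_0\in\mathbb R^d$,*

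$$\mathbb E\big|x_0'(\widehat\theta^{\rm CLIP}-\theta^\star)\big|\le\|x_0\|_\infty\,(T+1/n).$$

## 4 Conclusion

The adapter's guarantee follows from one deterministic comparison, one exponential moment and a Taylor expansion. Only the expansion is specific to quantile regression. The same proof therefore applies to any convex Lipschitz loss of a linear predictor whose population risk satisfies Lemma A.3.

## References

Pierre Alquier, Vincent Cottet, and Guillaume Lecué. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *The Annals of Statistics*, 47(4), 2019. arXiv:1702.01402.

Anonymous. A provable quantile regression adapter via transfer learning. Manuscript under double-blind review, n.d.

Alexandre Belloni and Victor Chernozhukov. $\ell_1$-penalized quantile regression in high-dimensional sparse models. *The Annals of Statistics*, 39(1):82–130, 2011.

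Peter Bühlmann and Sara van de Geer. *Statistics for High-Dimensional Data*. Springer, 2011.

Nicolò Cesa-Bianchi and Ohad Shamir. Efficient transductive online learning via randomized rounding. In *Empirical Inference*. Springer, 2013. arXiv:1106.2429.

Victor de la Peña, Michael Klass, and Tze Leung Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *The Annals of Probability*, 32(3):1902–1933, 2004.

Keith Knight. Limiting distributions for $L_1$ regression estimators under general conditions. *The Annals of Statistics*, 26(2):755–770, 1998.

Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Ron Meir and Tong Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

Sara van de Geer. High-dimensional generalized linear models and the lasso. *The Annals of Statistics*, 36(2):614–645, 2008.

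Sara van de Geer and Patric Müller. Quasi-likelihood and/or robust estimation in high dimensions. *Statistical Science*, 27(4):469–480, 2012.

## A Proof of Theorem 3.5 and Corollary

Subsection A.1 fixes notation, Subsection A.2 proves three lemmas, and Subsection A.3 combines them.

### A.1 Excess Loss in the Linear Case

With $\epsilon_i=y_i-x_i'\theta^\star$, let

$$\ell_i(h)=\rho_\tau(\epsilon_i-x_i'h)-\rho_\tau(\epsilon_i),\qquad\widehat{\mathcal R}=\frac1n\sum_{i=1}^n\ell_i,\qquad\mathcal R=\mathbb E\widehat{\mathcal R}.$$

These functions are convex and vanish at $0$. The expectation is finite because $|\ell_i(h)|\le L|x_i'h|$.

Write $\|h\|=\sqrt{\underline f}\,\|\Sigma^{1/2}h\|_2$ and $K=\{w\in\mathbb R^d:\|w\|_1=1\}$. For continuous $A:K\to\mathbb R$, put

$$N(A)=\max_{w\in K}e^{A(w)}.$$

### A.2 Technical Lemmas for Theorem 3.5

**Lemma A.1 (One-Point Comparison).** *Let $A,z:K\to\mathbb R$ be continuous, and let $\phi:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $\phi(0)=0$. Then*

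$$N(A+\phi(z))+N(A-\phi(z))\le N(A+z)+N(A-z).$$

*Proof of Lemma A.1.* Define $m,c\in\mathbb R$ by the two equations $N(A\pm z)=e^{m\pm c}$. Then $A\pm(z-c)\le m$ on $K$ for both signs, so

$$A\pm\big(\phi(z)-\phi(c)\big)\le A+|z-c|\le m.$$

Hence $N(A\pm\phi(z))\le e^{m\pm\phi(c)}$. Since $|\phi(c)|\le|c|$, these two bounds sum to $2e^m\cosh\phi(c)\le2e^m\cosh c$, which is the right-hand side. □

**Lemma A.2 (Control of the Empirical Error).** *Fix $t>0$. Under Assumption 3.1, with probability at least $\mathrm P(\Omega)-e^{-u}$,*

$$\mathcal R(h)-\widehat{\mathcal R}(h)\le\lambda_ut/4\qquad\text{for all }h\text{ with }\|h\|_1=t.$$

*Proof of Lemma A.2.* Let $U=\log(2d)+u$ and $\gamma=2\sqrt{U/(n(1+M))}$. On $K$, define

$$z_i(w)=\gamma x_i'w,\qquad g_i(w)=\frac{\gamma}{Lt}\,\ell_i(tw),\qquad B_i(w)=\frac{\gamma^2}2\sum_{j=1}^d|w_j|x_{ij}^2.$$

For each value of $(x_i,y_i)$, $g_i$ is a $1$-Lipschitz function of $z_i$ that vanishes at zero. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the data, and set

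$$D_i=\tfrac12(-g_i-B_i)+\tfrac12\mathbb E(g_i-B_i),\qquad V_i=\sigma_iz_i-B_i.$$

For a fixed continuous $A$, convexity of the exponential gives

$$N(A+D_i)\le\tfrac12N(A-B_i-g_i)+\tfrac12\mathbb EN(A-B_i+g_i).$$

Take expectations and apply Lemma A.1 to $A-B_i$, for each value of $(x_i,y_i)$:

$$\mathbb EN(A+D_i)\le\tfrac12\mathbb E\big[N(A-B_i-z_i)+N(A-B_i+z_i)\big]=\mathbb EN(A+V_i).\tag{4}$$

By independence, (4) lets us replace each $D_i$ by $V_i$ in turn, conditioning on the other $n-1$ summands and taking their sum as $A$. Moreover, $\sum_iV_i(w)$ is the average, with weights $|w_j|$, of its values at the points $\operatorname{sign}(w_j)e_j$. Its maximum is therefore attained at one of the $2d$ points $\pm e_j$. Using $\cosh v\le e^{v^2/2}$, we obtain

$$\mathbb EN\Big(\sum_iD_i\Big)\le\mathbb EN\Big(\sum_iV_i\Big)\le2\sum_{j=1}^d\prod_{i=1}^n\mathbb E\Big[\cosh(\gamma x_{ij})\,e^{-\gamma^2x_{ij}^2/2}\Big]\le2d.$$

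By Markov's inequality, $\sum_iD_i\le U$ on $K$ with probability at least $1-e^{-u}$. If $\Omega$ also holds, then for every $w\in K$,

$$\frac{\gamma n}{2Lt}\,(\mathcal R-\widehat{\mathcal R})(tw)=\sum_iD_i(w)+\frac12\sum_i(B_i+\mathbb EB_i)(w)\le U+\frac{\gamma^2n(1+M)}4=2U.$$

The claim follows because $4LU/(\gamma n)=\lambda_u/4$. □

**Lemma A.3 (Population Curvature).** *Under Assumptions 3.1 and 3.4, $\mathcal R\ge0$ everywhere, and $\mathcal R(h)\ge\min\{\|h\|^2/4,\ q\|h\|\}$ for $h\in\mathbb A$.*

*Proof of Lemma A.3.* Let $F$ be the conditional distribution function of $\epsilon$. Since $\rho_\tau(\epsilon-z)-\rho_\tau(\epsilon)=\int_0^z(\mathbf 1\{\epsilon\le v\}-\tau)\,dv$, we have

$$\mathcal R(h)=\mathbb E\int_0^{x'h}\big(F(v\mid x)-F(0\mid x)\big)\,dv\ge0.$$

For $h\in\mathbb A$, Taylor's theorem and Assumption 3.4 give

$$\mathcal R(h)\ge\frac{\underline f}2\,\mathbb E|x'h|^2-\frac{\bar f'}6\,\mathbb E|x'h|^3\ge\frac{\|h\|^2}2-\frac{\|h\|^3}{16q}.$$

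This is at least $\|h\|^2/4$ when $\|h\|\le4q$. When $\|h\|>4q$, the point $4qh/\|h\|$ lies in $\mathbb A$, and convexity gives $\mathcal R(h)\ge\frac{\|h\|}{4q}\mathcal R(4qh/\|h\|)\ge q\|h\|$. □

### A.3 Proof of Theorem 3.5 and Corollary

*Proof of Theorem 3.5.* Fix $t>T$ and work on the event of Lemma A.2. Suppose that $\|\widehat\theta-\theta^\star\|_1\ge t$, and let $\theta^\star+h$ be the point of the segment from $\theta^\star$ to $\widehat\theta$ with $\|h\|_1=t$. Put $\mu=\min\{\|h_{\mathbb S}\|_1,\|\delta^\star\|_1\}$. The triangle inequality on $\mathbb S$ gives

$$\|\delta^\star+h\|_1\ge\big|\|\delta^\star\|_1-\|h_{\mathbb S}\|_1\big|+\|h_{\mathbb S^c}\|_1=\|\delta^\star\|_1+t-2\mu.$$

By convexity, the objective in (2) is no larger at $\theta^\star+h$ than at $\theta^\star$. Since $\theta^\star-\widehat\theta_{\rm s}=\delta^\star-\nu$, this yields

$$\widehat{\mathcal R}(h)\le\lambda\big(\|\delta^\star-\nu\|_1-\|\delta^\star-\nu+h\|_1\big)\le\lambda\big(2\mu-t+2\|\nu\|_1\big).$$

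Now use $2\|\nu\|_1\le t/4$, Lemma A.2 and $\mathcal R\ge0$ to obtain

$$0\le\mathcal R(h)\le2\lambda\mu-\lambda t/2.\tag{5}$$

Thus $t\le4\mu$, which gives both $h\in\mathbb A$ and $t\le4\|\delta^\star\|_1$.

If $a\le q$, Lemma A.3 gives $\mathcal R(h)\ge a\|h\|-a^2$, while Assumption 3.3 gives $2\lambda\mu\le a\|h\|$. Then (5) implies $t\le2a^2/\lambda=8Cs\lambda$. If $a>q$, then directly $t\le4\sqrt s\,\|\delta^\star\|_2\,a/q=8Cs\lambda$.

Either way $t\le T$, a contradiction. Hence $\mathrm P(\|\widehat\theta-\theta^\star\|_1<t)\ge\mathrm P(\Omega)-e^{-u}$ for every $t>T$. Letting $t\downarrow T$ proves (3). □

*Proof of Corollary 3.6.* If $\|\widehat\theta\|_1>2b$, then $\|\theta^\star\|_1\le b<\|\widehat\theta-\theta^\star\|_1$, so clipping never increases the error. The clipped error is also at most $3b$. Therefore $\mathbb E\|\widehat\theta^{\rm CLIP}-\theta^\star\|_1\le T+3be^{-u}\le T+1/n$, and Hölder's inequality completes the proof. □
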